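# THE PRICE OF A UNIMODAL SMOOTHED LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** A log likelihood that has been smoothed until it is unimodal can be maximized from any starting value. We find the exact asymptotic cost of doing this with a linear smoother having nonrandom weights. The setting is the Whittle model for one spectral peak of known smooth shape, whose width is a fraction $w\to0$ of a band containing $n$ ordinates, with $nw\to\infty$. Maximum likelihood is efficient once $nw\gg\log(1/w)$. A smoothed log likelihood that is unimodal and locates the peak, with probability tending to one, exists if and only if $nw^2\to\infty$. Throughout this range we give an information bound, valid on average over any interval of locations, and construct a smoother attaining it. Full efficiency is possible if and only if $nw^2\gg\log(1/w)$ and the limiting expected log likelihood is unimodal. For multiplets with many lines, the best efficiency is arbitrarily small however fast $n$ grows.

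*Key words and phrases:* Estimating equation, information bound, maximum smoothed likelihood estimation, multiple roots, spectral peak.

## 1. Introduction

Smoothing a likelihood before maximizing it goes back to Daniels (1960), and Small, Wang and Yang (2000) discuss it as a remedy for multiple roots. Ionides (2005) proved that a wide class of maximum smoothed likelihood estimators (MSLE) is efficient under local asymptotic normality. His theorem needs a preliminary estimator that already converges at the optimal rate. In his example on locating a spectral peak, he instead smoothed the multimodal log likelihood over the whole frequency band. He suggested that easier maximization might matter more in practice than a small gain in efficiency.

One would like both benefits at once: a global smoother whose output has a single mode, so that no starting value is needed, and whose mode is efficient. This paper determines how far that improvement is possible in the spectral peak model, for linear smoothers with nonrandom weights.

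The answer is explicit for a symmetric unimodal line shape $g$, such as the Lorentzian of Ionides (2005), on a white background. Let the peak have relative width $w\to0$ and relative position $p\in(0,1)$, and suppose $nw^2\to\infty$. The Fisher information, in units of the peak width, is asymptotically $nw\int g'^2/(1+g)^2$. The information available to a smoother that is unimodal and finds the peak is
$$
nw\int\frac{g'(x)^2}{(1+g(x))^2+c}\,dx,\qquad c=\frac{8p(1-p)}{(\int g)^2}\cdot\frac{\log(1/w)}{nw^2}. \tag{1}
$$
The constant $c$ is the cost of suppressing false peaks produced by noise. If the expected log likelihood has side lobes, there is a second cost that does not vanish with more data.

The closest information bound we know is that of Feng, Kao, Xu and Samworth (2024). For a fixed error density, they find the best convex M-estimator by projecting the score onto a cone of monotone functions. Our bound also involves a cone. However, we assume neither convexity nor shift invariance, the smoother may change arbitrarily with $n$, and unimodality is needed only with high probability. The noise term $c$ has no counterpart in their bound.

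In satellite navigation, Fante (2003) combined correlator outputs to remove false roots from a delay estimating equation, and noted a resulting loss of sensitivity. Smoothing has also been used to assist nonconvex optimization in high dimension (Anandkumar, Deng, Ge and Mobahi (2017)). We know of no earlier sharp efficiency bound over all linear smoothers that remove the false modes.

Section 2 defines the model and the smoothers. Section 3 states the results, and Section 4 evaluates them in two examples. Section 5 proves the lower bound, Section 6 constructs a smoother attaining it, and Section 7 is a discussion.

## 2. A Class of Unimodal Smoothed Likelihoods

We measure frequency in units of the peak width. The band is then $[0,R]$ with $R=1/w$, and there are $m=nw$ ordinates per unit length, at $x_k=k/m$. The Whittle model for the periodogram is
$$
Y_k=f(x_k-\theta)E_k,\qquad f=1+g,\qquad k=1,\ldots,n, \tag{2}
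$$
where $\theta\in[0,R]$ and the $E_k$ are independent standard exponential variables. All limits are taken with $R\to\infty$ and $m\to\infty$. The line shape is fixed and known, and satisfies the following condition throughout.

**(G).** The function $g$ is positive and real analytic, and $|g^{(j)}(x)|\le C/(1+x^2)$ for $j=0,1,2,3$.

Any finite sum of Lorentzians satisfies (G). The choice $g(x)=h/(1+x^2)$ gives the model of Ionides (2005, Section 5), up to units and one ordinate at the edge of the band.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$, and $\Phi$ for the standard normal distribution function. Set
$$
A=\int g,\qquad F=\sup f,\qquad I=\int (g'/f)^2,\qquad \xi_k=E_k-1 .
$$
The log likelihood is $\ell(\theta)=-\sum_k\{\log f(x_k-\theta)+Y_k/f(x_k-\theta)\}$.

**Definition 1.** A *linear smoother* returns
$$
S(t)=a(t)+\sum_{\theta\in G}a_\theta(t)\,\ell(\theta),\qquad 0\le t\le R,
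$$
where $G\subset[0,R]$ is a nonrandom finite grid and $a,a_\theta$ are nonrandom continuously differentiable functions. The MSLE $\hat\theta$ is the smallest maximizer of $S$. We write $U=S'$.

The grid and the weights may depend in any way on $n$, $w$ and $g$. Kernel, spline and least squares local polynomial smoothers with smooth weights are included, as is any smooth nonrandom penalty. We do not impose the quadratic approximation condition (S1) of Ionides (2005).

**Definition 2.** $S$ is *unimodal* if $U>0$ on $(0,\hat\theta)$ and $U<0$ on $(\hat\theta,R)$. A sequence of linear smoothers is *reliable* if, for each $\varepsilon>0$,
$$
\int_0^1P_{pR}\big(S\text{ is unimodal and }|\hat\theta-pR|\le\varepsilon\big)\,dp\to1 .
$$

Thus, for most locations and most samples, hill climbing from any start ends at one point, which is within a small fraction of a peak width of the truth.

**Lemma 1.** *The derivatives of linearly smoothed log likelihoods are exactly the functions*
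$$
U(t)=\beta(t)+\sum_kv_k(t)Y_k \tag{3}
$$
*with continuous nonrandom coefficients.*

**Proof.** Each $\ell(\theta)$ is affine in $Y$, which gives one direction. For the other, it suffices that the vectors $(1/f(x_k-\theta))_k$, $\theta\in[0,R]$, span $\mathbb R^n$.

Suppose $\sum_kc_k/f(x_k-\theta)=0$ on $[0,R]$. By analyticity this holds for all real $\theta$, and letting $\theta\to\infty$ gives $\sum c_k=0$. Hence $\sum_kc_k(g/f)(x_k-\theta)\equiv0$. The Fourier transform of $g/f$ is nonzero near the origin, so $\sum c_ke^{i\omega x_k}$ vanishes for all small $\omega$. Every $c_k$ is therefore zero. ∎

## 3. The Information Available to a Unimodal Smoother

For a filter $\psi\in L^2(\mathbb R)$, define its response to a displacement $u$ of the peak by
$$
\mu_\psi(u)=\int\psi(x)\{g(x-u)-g(x)\}\,dx .
$$
Let $\mathcal C$ be the closed convex cone of filters with $u\,\mu_\psi(u)\ge0$ for all $u$. These have slope $\mu_\psi'(0)=-\langle\psi,g'\rangle\ge0$. Following Godambe (1960), we compare squared slope with variance, and set
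$$
J(c)=\sup_{\psi\in\mathcal C\setminus\{0\}}\frac{\langle\psi,g'\rangle^2}{\int\psi^2(f^2+c)},\qquad c\ge0. \tag{4}
$$
Lemma 2 below shows that $J(c)>0$. Define
$$
\kappa=\frac{R\log R}{m},\qquad \gamma(p)=\frac{8p(1-p)}{A^2},\qquad c_n(p)=\gamma(p)\kappa,\qquad \sigma_n(p)^2=\frac1{mJ(c_n(p))}.
$$
Note that $m/R=nw^2$.

**Theorem 1.** *If a reliable sequence of linear smoothers exists, then $m/R\to\infty$. Every reliable sequence satisfies*
$$
\limsup\int_BP_{pR}\big(|\hat\theta-pR|\le x\sigma_n(p)\big)\,dp\le|B|\,\{2\Phi(x)-1\}
$$
*for every interval $B\subset[0,1]$ and every $x>0$.*

**Theorem 2.** *If $m/R\to\infty$, there is a reliable sequence of linear smoothers such that, for every $p\in(0,1)$, $(\hat\theta-pR)/\sigma_n(p)\xrightarrow{d}N(0,1)$ under $P_{pR}$.*

The following heuristic explains $c_n(p)$. A precise estimate requires a local filter $\psi$. Far from the peak, the output of this filter has standard deviation $\sqrt m\|\psi\|$, and its largest value over the band is about $\sqrt{2m\log R}\,\|\psi\|$. To avoid false roots, $U(t)$ needs a drift of this size toward the peak. Adding a step of height $2b$ at $t$ to the weights supplies a drift $mAb$. After centering, the step adds $4p(1-p)b^2n$ to the variance, and for the smallest adequate $b$ this equals $m\,c_n(p)\|\psi\|^2$. Theorem 1 says that no other choice of weights is cheaper.

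We first record some properties of (4). For $c\in[0,\infty]$, let $Q_c(\psi)=\int\psi^2\{1+(f^2-1)/(1+c)\}$.

**Lemma 2.** *The form $Q_c$ has a unique minimizer $\psi_c$ on $\{\psi\in\mathcal C:\mu_\psi'(0)=1\}$. The map $c\mapsto\psi_c$ is continuous from $[0,\infty]$ to $L^2$. The function $(1+c)J(c)=1/Q_c(\psi_c)$ is continuous and bounded away from zero and infinity.*

**Proof.** We first show that the constraint set is nonempty. Let $x_*$ be the median of the density $g/A$, and put
$$
\chi(x)=\operatorname{sign}(x-x_*),\qquad \Gamma(u)=\int\chi(x)g(x-u)\,dx. \tag{5}
$$
Then $\Gamma(0)=0$, $\Gamma'(u)=2g(x_*-u)>0$ and $\Gamma(\pm\infty)=\pm A$.

For large $T$, let $\psi(x)=\operatorname{sign}(x-x_T)\min(1,T/|x|)$, with $x_T$ chosen so that $\langle\psi,g\rangle=0$. As $T\to\infty$, we have $x_T\to x_*$ and $\mu_\psi'\to\Gamma'$ uniformly on compact sets. There are positive constants $C_1,C_2,K$, independent of $T$, such that
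$$
\operatorname{sign}(u)\mu_\psi(u)\ge C_1\min(1,T/|u|)-C_2/|u|\qquad\text{for }|u|\ge K.
$$
The first term comes from $|x-u|\le1$, and the second bounds the mass of $g(\cdot-u)$ on the other side of $x_T$. Taking $K>C_2/C_1$ and then $T$ large gives $\psi\in\mathcal C$ with positive slope.

The constraint set is closed and convex, and $Q_c^{1/2}$ is a Hilbert norm equivalent to $\|\cdot\|$. So $\psi_c$ exists and is unique, and
$$
Q_c(\psi_{c'}-\psi_c)\le Q_c(\psi_{c'})-Q_c(\psi_c).
$$
The right side tends to zero as $c'\to c$, because $Q_{c'}/Q_c\to1$ uniformly. The last assertion follows by compactness of $[0,\infty]$. ∎

The benchmark for these results is the maximum likelihood estimator (MLE). The next proof uses the method of Ibragimov and Has'minskii (1981).

**Proposition 1.** *If $m/\log R\to\infty$ and $\theta=pR$ with $p\in(0,1)$, then $\sqrt{mI}\,(\hat\theta_{\rm MLE}-\theta)\xrightarrow{d}N(0,1)$.*

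**Proof.** Let $Z(u)=\exp\{\ell(\theta+u)-\ell(\theta)\}$. By (G), $\int_{-1}^1\{g(x)-g(x-u)\}^2dx$ is at least a constant multiple of $\min(u^2,1)$. Exponential laws with means $a$ and $b$ have Hellinger affinity $2\sqrt{ab}/(a+b)$. It follows that $EZ(u)^{1/2}\le\exp\{-2C_1m\min(u^2,1)\}$ for some $C_1>0$.

Also $EZ(u)=1$ and $E\{Z(u)\ell'(\theta+u)^2\}=O(m)$. The Cauchy–Schwarz inequality gives
$$
EZ(u)^{3/4}+m^{-1/2}E|(Z^{3/4})'(u)|\le C\exp\{-C_1m\min(u^2,1)\}.
$$
Integrating the derivative outward from $\pm x/\sqrt m$, we obtain
$$
P\Big(\sup_{|u|\ge x/\sqrt m}Z(u)\ge1\Big)\le C\Big(e^{-C_1x^2}+\int_x^\infty e^{-C_1y^2}dy+R\sqrt m\,e^{-C_1m}\Big).
$$
So the MLE is $\sqrt m$-consistent. Finally, $m^{-1/2}\ell'(\theta)\xrightarrow{d}N(0,I)$, $m^{-1}\ell''(\theta)\to-I$ in probability, and $\sup_{|u|\le1}|\ell'''(\theta+u)|=O_p(m)$. A Taylor expansion completes the proof. ∎

The limiting Kullback–Leibler divergence, divided by $m$, between two locations at distance $u$ is
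$$
\mathcal K(u)=\int\Big\{\frac{f(x)}{f(x+u)}-1-\log\frac{f(x)}{f(x+u)}\Big\}dx .
$$

**Corollary 1.** *A reliable sequence with $\sqrt{mI}\,(\hat\theta-pR)\xrightarrow{d}N(0,1)$ for all $p\in(0,1)$ exists if and only if $nw^2/\log(1/w)\to\infty$ and $\mathcal K$ is monotone on each side of zero.*

**Proof.** By Cauchy–Schwarz and Lemma 2,
$$
J(c)\le\int\frac{g'^2}{f^2+c},\quad\text{with equality if and only if }\ \frac{-g'}{f^2+c}\in\mathcal C. \tag{6}
$$
For $\psi=-g'/f^2$ we have $\mu_\psi=\mathcal K'$, so the condition on $\mathcal K$ is equivalent to $J(0)=I$. If this holds and $\kappa\to0$, then $J(c_n(p))\to I$ and Theorem 2 applies. Otherwise, along a subsequence, $J(c_n(p))$ is bounded by a constant less than $I$ for $p\in[1/3,2/3]$. Theorem 1 then excludes efficiency. ∎

## 4. Two Examples: A Single Line and a Multiplet

Suppose $g$ is even and decreasing on $(0,\infty)$. The filter $\psi=-g'/(f^2+c)$ is odd, and nonnegative on $(0,\infty)$. For $u>0$,
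$$
\mu_\psi(u)=\int_0^\infty\psi(x)\{g(x-u)-g(x+u)\}\,dx\ge0,
$$
and $\mu_\psi$ is odd. So equality holds in (6), which gives (1).

For the Lorentzian $g(x)=h/(1+x^2)$ we have $A=\pi h$. The best efficiency relative to the MLE satisfies
$$
\frac1{1+c}\le\frac{J(c)}I\le\frac1{1+c/(1+h)^2},\qquad c=\frac{8p(1-p)\log(1/w)}{\pi^2h^2nw^2}.
$$
Table 1 lists the resulting regimes.

Table 1. The best reliable linear smoother for a single symmetric unimodal line. The MLE is efficient in every row.

| Sample size | Best asymptotic efficiency |
|---|---|
| $w^{-1}\log(1/w)\ll n=O(w^{-2})$ | no reliable smoother exists |
| $w^{-2}\ll n\ll w^{-2}\log(1/w)$ | tends to $0$, at rate $nw^2/\log(1/w)$ |
| $n\sim\kappa_0^{-1}w^{-2}\log(1/w)$, $0<\kappa_0<\infty$ | $J(\gamma(p)\kappa_0)/I\in(0,1)$ |
| $n\gg w^{-2}\log(1/w)$ | $1$ |

Lines in nuclear magnetic resonance spectra are often split into multiplets. As an idealization, let $g(x)=\sum_{j=1}^rg_0(x-jD)$ for a fixed Lorentzian $g_0$ and a fixed spacing $D>0$.

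**Proposition 2.** *For this line shape, $J(0)/I=O(r^{-1/2})$ as $r\to\infty$.*

**Proof.** Away from the ends of the multiplet, $g$ and $g'$ are close to a nonconstant periodic function and its derivative. Hence $I$ is at least a constant multiple of $r$ for large $r$. Also $\|g''\|=O(\sqrt r)$.

Let $\psi\in\mathcal C$ and $0<u<D$. Since $\mu_\psi(u-D)\le0$ and the sum defining $g$ telescopes,
$$
\mu_\psi(u)\le\mu_\psi(u)-\mu_\psi(u-D)\le2\|g_0\|\,\|\psi\| .
$$
Taylor's theorem gives $\mu_\psi(u)\ge u\mu_\psi'(0)-u^2\|g''\|\|\psi\|/2$. Taking $u=r^{-1/4}$ yields $\mu_\psi'(0)\le Cr^{1/4}\|\psi\|$. As $f\ge1$, we conclude that $J(0)\le C^2\sqrt r$. ∎

Since $J(c)\le J(0)$, this loss persists however fast $n$ grows.

## 5. Asymptotic Limits on Unimodal Smoothing

Fix a reliable sequence. Only the sign of $U(t)$ matters here, so we rescale (3) to have $\sum_kv_k(t)^2=1$ whenever the weights are not all zero. Under $P_\theta$,
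$$
U(t)=M_t(\theta)+\sum_kv_k(t)f(x_k-\theta)\xi_k,\qquad M_t(\theta)=M_t^0+\sum_kv_k(t)g(x_k-\theta),
$$
where $M_t^0$ is a constant. The variance of $U(t)$ is at most $F^2$.

We use two elementary facts. First, $\sum_kg(x_k-\theta)\le mA+O(1)$. Applying Cauchy–Schwarz with weights $g(x_k-\theta)$ and then integrating gives, for any vector $v$,
$$
\frac1m\int_0^R\Big(\sum_kv_kg(x_k-\theta)\Big)^2d\theta\le(A^2+o(1))\sum_kv_k^2. \tag{7}
$$

Second, any weak limit of sums $\sum a_k\xi_k$ with $1\le\sum a_k^2\le F^2$ has no atoms and has unbounded support. Indeed, along a subsequence $\max|a_k|$ converges. If its limit is zero, the limit law is a nondegenerate normal. Otherwise it is a convolution with a nonzero multiple of an exponential variable.

**Lemma 3.** *Reliability implies $m/R\to\infty$.*

**Proof.** Suppose $m/R$ is bounded along a subsequence. By Fubini's theorem there are $t=t_n\in[R/3,2R/3]$ for which the error probability $P_\theta(\operatorname{sign}U(t)\ne\operatorname{sign}(\theta-t))$ tends to zero on average over $\theta$. In particular, the weights at $t$ are not all zero.

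By (7), there is a constant $C$ with $|M_t(\theta)-M_t^0|\le C$ outside a set of length $R/6$. The average over $\theta$ of $\sum v_k^2g(x_k-\theta)^2$ is at most $\|g\|^2/R$. We can therefore choose $\theta_-<t<\theta_+$ at which the bound $C$ holds, and at which both this sum and the error probability tend to zero.

Using $\theta_+$ for a lower bound and $\theta_-$ for an upper bound, we get $P(|M_t^0+\sum v_k\xi_k|\le C+1)\to1$. This contradicts unbounded support. ∎

From now on $m/R\to\infty$. Put
$$
L=\log R,\qquad\lambda=\sqrt{2L},\qquad\rho=\sqrt{1+\kappa},
$$
so that $\rho=o(\lambda)$ and $L=o(\sqrt m)$. Let $\mathcal E$ consist of the continuously differentiable functions $e$ with $|e(x)|+|e'(x)|=O(1/(1+x^2))$. For $e\in\mathcal E$, define
$$
\Lambda_t(e)=\rho\,m^{-1/2}\sum_kv_k(t)e(x_k-t).
$$
The next lemma shows that weights resembling a local filter need a large drift, whatever else they contain. The proof plants a false peak that is too weak to be detected but strong enough to reverse the sign of $U$.

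**Lemma 4.** *Let $e\in\mathcal E$ with $\|e\|=1$, and let $0<a'<a$. The set of $(t,\theta)\in[0,R]^2$ on which*
$$
\Lambda_t(e)\ge a\quad\text{and}\quad\operatorname{sign}(\theta-t)M_t(\theta)\le a'\lambda/\rho
$$
*has area $o(R^2)$.*

**Proof.** We treat the part with $t<\theta$. For the other part, reverse the sign of the perturbation below.

Fix $\varepsilon>0$, and consider any $\theta$ whose section has length at least $\varepsilon R$. The section contains $N\ge\varepsilon R/(5L)$ points $t_i\in(0,\theta-2L)$ that are more than $2L$ apart. Fix $s\in(a'/a,1)$. Let $P^i$ be obtained from $P_\theta$ by giving $E_k$ the mean $1+z_{ik}$, where
$$
z_{ik}=-s\lambda m^{-1/2}e(x_k-t_i)\,1\{|x_k-t_i|\le L\}.
$$
Then $\max_k|z_{ik}|\to0$ and $\sum_kz_{ik}^2\le(2s^2+o(1))L$. All estimates below are uniform in $i$ and $\theta$.

We first show that $N^{-1}\sum_iP^i$ is within $o(1)$ of $P_\theta$ in total variation. This is the truncated second moment argument of signal detection theory (Ingster and Suslina (2003)). Let $Z_i=dP^i/dP_\theta$. Under $P^i$, the variable $\log Z_i$ has mean
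$$
\sum_k\{z_{ik}-\log(1+z_{ik})\}\le(s^2+o(1))L
$$
and variance $\sum_kz_{ik}^2=O(L)$. Since $s^2<s$, we have $P^i(Z_i>R^s)\to0$. Under $P_\theta$ the $Z_i$ are independent with mean one. Thus $N^{-1}\sum_iZ_i1\{Z_i\le R^s\}$ has mean $1-o(1)$ and variance at most $R^s/N\to0$. It follows that $E_\theta|N^{-1}\sum_iZ_i-1|\to0$.

Where $z_{ik}\neq0$ we have $f(x_k-\theta)=1+O(L^{-2})$. Also $m^{-1}\sum_{|x_k-t_i|>L}e(x_k-t_i)^2=O(L^{-3})$. By Cauchy–Schwarz, the mean of $U(t_i)$ under $P^i$ is
$$
M_{t_i}(\theta)-s\lambda\Lambda_{t_i}(e)/\rho+O(\lambda L^{-3/2})\le-(sa-a')\lambda/\rho+o(1)\to-\infty .
$$
Its variance is bounded, so $P^i(U(t_i)<0)\to1$. The total variation bound now gives
$$
P_\theta\big(U(t_i)<0\text{ for some }i\big)\to1.
$$
On this event, either $S$ is not unimodal or $\hat\theta<\theta-2L$. By reliability, the $\theta$ under consideration form a set of length $o(R)$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

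Passing to a subsequence, suppose $\rho^{-2}\to\alpha\in[0,1]$. Define
$$
T_p(\psi)=\alpha\int\psi^2f^2+(1-\alpha)\gamma(p)\|\psi\|^2,\qquad j(p)=\sup_{\psi\in\mathcal C\setminus\{0\}}\frac{\langle\psi,g'\rangle^2}{T_p(\psi)} .
$$
The function $j$ is positive and continuous on $(0,1)$. Since $\kappa/\rho^2\to1-\alpha$, we have $\rho^2J(c_n(p))\to j(p)$ uniformly on compact subsets of $(0,1)$.

**Lemma 5.** *Fix $x>0$, and put $\eta=x\rho/\sqrt m$ and*
$$
\Delta_n(t)=P_{t+\eta}(U(t)>0)-P_{t-\eta}(U(t)>0).
$$
*Along a further subsequence, which does not depend on $x$, we have $\limsup\Delta_n(pR)\le2\Phi(x\sqrt{j(p)})-1$ for almost every $p$.*

**Proof.** Take a countable rational vector space $\mathcal E_0\subset\mathcal E$ containing $g'$, all rational translates of $g$, and a set of compactly supported functions that is dense in $L^2$. By reliability, Lemma 4 and Fubini's theorem, there is a subsequence along which the following hold for almost every $p\in(0,1)$, with $t=pR$.

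(i) For every rational $u\ne0$, $P_{t+u}(\operatorname{sign}U(t)=\operatorname{sign}u)\to1$.

(ii) For every nonzero $e\in\mathcal E_0$ and all rationals $0<a'<a$, the section at $t$ of the set in Lemma 4, formed with $e/\|e\|$, has length $o(R)$.

Fix such a $p$. Pass to a subsequence along which $\Delta_n(t)$ tends to its upper limit. We may assume this limit is positive, so the weights $v_k=v_k(t)$ are not all zero.

Let $\mathcal H=\{k:|v_k|>1/L\}$, so that $|\mathcal H|\le L^2$, and write $f_k=f(x_k-t)$. We may assume that $\sum_{k\notin\mathcal H}v_k^2f_k^2$ tends to a limit $V$. We may also assume that $\Lambda_t(e)\to\Lambda(e)\in[-\infty,\infty]$ for each $e\in\mathcal E_0$. Let $\nu=\sup_{e\in\mathcal E_0\setminus\{0\}}\Lambda(e)/\|e\|$.

For fixed $K$, divide the indices outside $\mathcal H$ into a near set $\mathcal N$, where $|x_k-t|\le K$, and a far set $\mathcal F$.

*Step 1: the far weights.* Suppose $\alpha<1$ and $\nu>0$, and take a rational $a'\in(0,\nu)$. By (ii), $\operatorname{sign}(\theta-t)M_t(\theta)>a'\lambda/\rho$ outside a set of length $o(R)$. Also
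$$
\sqrt{R/m}\;a'\lambda/\rho\to\tau:=a'\sqrt{2(1-\alpha)} .
$$
Regard $\theta$ as uniform on $[0,R]$. The contribution of $\mathcal N\cup\mathcal H$ to $\sqrt{R/m}\,M_t(\theta)$ has mean absolute value at most
$$
\frac{A}{\sqrt{mR}}\sum_{k\in\mathcal N\cup\mathcal H}|v_k|\le A\Big(\frac{2Km+1+L^2}{mR}\Big)^{1/2}\to0 .
$$
Consider $X=\sqrt{R/m}\sum_{k\in\mathcal F}v_kg(x_k-\theta)$. After adding a constant, $X$ exceeds $\tau-o(1)$ with probability $1-p-o(1)$, and is below $-\tau+o(1)$ with probability $p-o(1)$. Its variance is therefore at least $4p(1-p)\tau^2-o(1)$. By (7), $EX^2\le(A^2+o(1))\sum_{\mathcal F}v_k^2$. Letting $a'\uparrow\nu$ gives
$$
\liminf\sum_{k\in\mathcal F}v_k^2\ge(1-\alpha)\gamma(p)\nu^2. \tag{8}
$$
In particular $\nu<\infty$. If $\nu=0$ then (8) is trivial. If $\alpha=1$, then Cauchy–Schwarz gives $\nu\le1$ and (8) is again trivial. In every case, there is a $\Psi\in L^2$ with $\|\Psi\|=\nu$ and $\Lambda(e)=\langle\Psi,e\rangle$ on $\mathcal E_0$.

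*Step 2: the near weights.* Let $e\in\mathcal E_0$ be supported in $[-K,K]$. Sum the inequality
$$
v_k^2f_k^2\ge\frac{2v_ke(x_k-t)}{\rho\sqrt m}-\frac{e(x_k-t)^2}{\rho^2mf_k^2}
$$
over $\mathcal N$. The omission of $\mathcal H$ changes the right side by $O(L/\sqrt m)=o(1)$. Hence
$$
\liminf\sum_{k\in\mathcal N}v_k^2f_k^2\ge\alpha\Big(2\langle\Psi,e\rangle-\int e^2/f^2\Big).
$$
Add (8), use $f_k\ge1$, and let $e$ approach $\Psi f^2$ in $L^2$, enlarging $K$ as needed. This gives $V\ge T_p(\Psi)$.

*Step 3: the cone.* Put $d=-\langle\Psi,g'\rangle$. By Taylor's theorem and Cauchy–Schwarz,
$$
M_t(t\pm\eta)-M_t(t)=\mp x\Lambda_t(g')+O(\eta^2\sqrt m)\to\pm xd. \tag{9}
$$
The sequence $M_t(t)$ is bounded, since otherwise Chebyshev's inequality would give $\lim\Delta_n(t)=0$. By (i) and the same inequality, $\operatorname{sign}(u)M_t(t+u)$ is bounded below for each rational $u\neq0$. Now
$$
\frac{\rho}{\sqrt m}\{M_t(t+u)-M_t(t)\}=\Lambda_t\big(g(\cdot-u)-g\big)\to\mu_\Psi(u),
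$$
and $\rho/\sqrt m\to0$. So $u\mu_\Psi(u)\ge0$ for rational $u$. By continuity $\Psi\in\mathcal C$, and $d\ge0$.

*Step 4: the limit law.* The centered versions of $U(t)$ under $P_{t\pm\eta}$ differ from $\sum v_kf_k\xi_k$ by variables with standard deviation $O(\eta)=o(1)$. Along a subsequence this sum converges in law to a variable $W$ without atoms. By Lyapunov's theorem for the indices outside $\mathcal H$, $W$ is the sum of a $N(0,V)$ variable and an independent variable.

By (9), $\lim\Delta_n(t)$ is the probability that $W$ lies in an interval of length $2xd$. This limit is positive, so $d>0$ and $V\ge T_p(\Psi)>0$. Conditioning on the independent summand gives
$$
\lim\Delta_n(t)\le2\Phi(xd/\sqrt V)-1\le2\Phi\big(x\sqrt{j(p)}\big)-1 .\qquad∎
$$

**Proof of Theorem 1.** The first assertion is Lemma 3. For the second, we may assume that $B$ is a compact subinterval of $(0,1)$. Start with a subsequence attaining the upper limit in the theorem, and refine it so that Lemma 5 applies.

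When $S$ is unimodal and $0<t<R$, the events $\hat\theta>t$ and $U(t)>0$ coincide. For $\eta=x'\rho/\sqrt m$, it follows that
$$
P_\theta(|\hat\theta-\theta|<\eta)\le P_\theta(U(\theta-\eta)>0)-P_\theta(U(\theta+\eta)>0)+2P_\theta(S\text{ is not unimodal}).
$$
Integrate over $\theta\in RB'$ for an interval $B'\subset B$, shifting the variable by $\mp\eta$ in the first two terms. Lemma 5 and the reverse Fatou lemma give
$$
\limsup\int_{B'}P_{pR}(|\hat\theta-pR|<\eta)\,dp\le\limsup\int_{B'}\Delta_n(pR)\,dp\le\int_{B'}\big\{2\Phi\big(x'\sqrt{j(p)}\big)-1\big\}dp .
$$
Finally, $\sigma_n(p)\sqrt m/\rho\to j(p)^{-1/2}$ uniformly on $B$. Partition $B$ into short intervals $B'$, and on each take $x'$ slightly larger than $x\max_{B'}j^{-1/2}$. Summing and refining the partition proves the bound. ∎

## 6. Constructing an Optimal Smoother

By Lemma 1, it suffices to construct $U$ in the form (3). We define it on a lattice and then interpolate.

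Fix small $\varepsilon,\delta>0$. Let $t_j=j\delta$ range over $[\varepsilon R/2,(1-\varepsilon/2)R]$, and put $p_j=t_j/R$ and $\phi_j=\psi_{c_n(p_j)}$. By Lemma 2, these filters lie in a fixed compact subset of $L^2$, and $\|\phi_j\|\ge1/\|g'\|$.

Let $q=\lceil\sqrt m\rceil$, and let $u_{jk}$ be the average of $\phi_j(\cdot-t_j)$ over $[x_k,x_k+q/m]$. With $\chi$ as in (5) and a constant $H$ to be chosen, define
$$
\begin{aligned}
b_j&=\frac{(1+\varepsilon)\lambda\|\phi_j\|}{A\sqrt m}+\frac1R,\\
v_{jk}&=u_{jk}+b_j\{\chi(x_k-t_j)-(1-2p_j)\}+Hb_j\,\chi(x_k-t_j)1\{|x_k-t_j|\le\sqrt R\},\\
U_j&=\sum_kv_{jk}\{Y_k-f(x_k-t_j)\}.
\end{aligned}\tag{10}
$$
The first term of $v_{jk}$ provides precision. The second provides the drift far from the peak. The third strengthens the drift near the peak at negligible cost.

We need three properties of the averaging.

(A1) By Cauchy–Schwarz, $\max_{j,k}|u_{jk}|=O(m^{1/4})$.

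(A2) The step function equal to $u_{jk}$ on $[x_k,x_k+1/m)$ is within $o(1)$ of $\phi_j(\cdot-t_j)$ in $L^2$, uniformly in $j$. This is clear for a continuous filter with compact support. It extends to a compact family because the averaging is a contraction.

(A3) For $e=g$ or $g'$, uniformly in $j$ and in $\theta\in[\varepsilon R/4,(1-\varepsilon/4)R]$,
$$
\frac1m\sum_ku_{jk}e(x_k-\theta)=\int\phi_j(x-t_j)e(x-\theta)\,dx+O(m^{-1/2}+R^{-3/2}).
$$
To see this, transfer the averaging to $e$. Doing so changes $e$ by $O(q/m)$ in $L^2$, and truncation to the band changes it by $O(R^{-3/2})$.

The error in (A3) is $o(b_j)$.

**Lemma 6.** *There is a constant $H$ such that, uniformly in $\theta\in[\varepsilon R,(1-\varepsilon)R]$, with probability tending to one we have $\operatorname{sign}U_j=\operatorname{sign}(\theta-t_j)$ for all $j$ with $|\theta-t_j|\ge\delta/2$.*

**Proof.** Write $y=\theta-t_j$ and $\Gamma_R(y)=\int_{|x|\le\sqrt R}\chi(x)g(x-y)\,dx$. Then $\Gamma_R\to\Gamma$ uniformly on compact sets. The mass of $g(\cdot-y)$ on the wrong side of $x_*$ is $(A-|\Gamma(y)|)/2$, so
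$$
\operatorname{sign}(y)\Gamma_R(y)\ge-(A-|\Gamma(y)|)/2 .
$$

The noise in $U_j$ from the last two terms of $v_{jk}$ is $b_j$ times a bounded combination of partial sums of $f(x_k-\theta)\xi_k$. By Kolmogorov's inequality, the largest partial sum is $O_p(\sqrt n)$, which is $o_p(m)$ because $m/R\to\infty$. Using (A3), we obtain, uniformly in $j$,
$$
U_j=N_j+m\mu_{\phi_j}(y)+mb_j\{\Gamma(y)+H\Gamma_R(y)+o_p(1)\},\qquad N_j=\sum_ku_{jk}f(x_k-\theta)\xi_k .
$$

Choose $H$ so that $H\min|\Gamma(\pm\delta/2)|\ge3FA$. Then choose $K$ so that, for $|y|\ge K$ and all $c\in[0,\infty]$,
$$
|\Gamma(y)|-\frac H2(A-|\Gamma(y)|)\ge\frac{1+\varepsilon/2}{1+\varepsilon}A,\qquad\int\psi_c(x)^2f(x-y)^2dx\le(1+\varepsilon/8)^2\|\psi_c\|^2 .
$$
Put $\tau_j=\lambda\sqrt m\|\phi_j\|$, so that $mb_jA\ge(1+\varepsilon)\tau_j$. Since $\phi_j\in\mathcal C$,
$$
\operatorname{sign}(y)(U_j-N_j)\ge
\begin{cases}(3F-o_p(1))\tau_j,&\delta/2\le|y|\le K,\\(1+\varepsilon/2-o_p(1))\tau_j,&|y|>K.\end{cases}
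$$

It remains to bound $N_j$. For $|s|<1$ we have $\log Ee^{s\xi_k}\le s^2/\{2(1-|s|)\}$, which gives Bernstein's inequality in the form
$$
P\Big(\Big|\sum a_k\xi_k\Big|>z\Big)\le2\exp\Big\{-\frac{z^2}{2(\sum a_k^2+z\max|a_k|)}\Big\}.
$$
Apply this to $N_j$, with $z=2F\tau_j$ when $|y|\le K$ and $z=(1+\varepsilon/4)\tau_j$ otherwise. By (A1), $z\max|a_k|=O(\lambda m^{3/4})=o(m)$. By (A2), $\sum a_k^2/(m\|\phi_j\|^2)$ is at most $F^2+o(1)$ in the first case and $(1+\varepsilon/8)^2+o(1)$ in the second. Each probability is therefore $o(1/R)$. There are $O(R)$ lattice points, so a union bound finishes the proof. ∎

**Proof of Theorem 2.** Let $e_j(\theta)=E_\theta U_j$, so that $e_j(t_j)=0$. Since $b_j\to0$ and $\mu_{\phi_j}'(0)=1$, property (A3) gives
$$
e_j'(\theta)=m\{1+O(\delta)+o(1)\}\qquad\text{for }|\theta-t_j|\le2\delta. \tag{11}
$$
For small $\delta$ and large $n$, the function $\pi(t)=e_j(t)/\{e_j(t)-e_{j+1}(t)\}$ therefore increases strictly from $0$ to $1$ on $[t_j,t_{j+1}]$. On this interval, define
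$$
U(t)=\{1-\pi(t)\}U_j+\pi(t)U_{j+1},
$$
so that $E_tU(t)=0$. Extend $U$ as a constant beyond each end of the lattice.

Let $\theta=pR$ with $p\in[\varepsilon,1-\varepsilon]$. At most one lattice point is closer than $\delta/2$ to $\theta$. On the event of Lemma 6, the sequence $U_j$ thus changes sign exactly once, from positive to negative, and $S$ is unimodal.

Now fix $x\in\mathbb R$ and let $t=\theta+x\sigma_n(p)$. By Lemma 2, $\sigma_n(p)=O(\rho/\sqrt m)\to0$. From (11) and $E_tU(t)=0$,
$$
E_\theta U(t)=-xm\sigma_n(p)\{1+O(\delta)+o(1)\}. \tag{12}
$$

For the variance, write $\phi=\psi_{c_n(p)}$ and let $b$ be the corresponding constant in (10). Define
$$
\omega(\delta)=\sup_c\sup_{|y|\le2\delta}\|\psi_c(\cdot+y)-\psi_c\|,
$$
which tends to zero with $\delta$ by compactness. For the two lattice points adjacent to $t$, Lemma 2 gives $\|\phi_j-\phi\|\to0$ and $b_j/b\to1$.

There are three contributions to $m^{-1}\operatorname{Var}_\theta U(t)$. By (A2), the local weights contribute $\int\phi^2f^2+O(\omega(\delta))+o(1)$. The remaining weights contribute $\{4p(1-p)+o(1)\}b^2R$. The cross term is $o(b\sqrt R)$, because those weights are $O(b)$ and $R^{-1/2}\int_{-R}^R|\psi_c|\to0$ uniformly in $c$. Since
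$$
4p(1-p)b^2R=(1+\varepsilon)^2c_n(p)\|\phi\|^2+o(\rho^2),\qquad\int\phi^2\{f^2+c_n(p)\}=\frac1{J(c_n(p))},
$$
we obtain
$$
\operatorname{Var}_\theta U(t)=m^2\sigma_n(p)^2\{1+O(\varepsilon+\omega(\delta))+o(1)\}. \tag{13}
$$
The constants in the $O(\cdot)$ terms of (12) and (13) depend only on $g$.

The largest weight is $O(m^{1/4})$ and the variance is at least a constant multiple of $m$, so Lyapunov's theorem applies. Uniformly in $p\in[\varepsilon,1-\varepsilon]$,
$$
P_\theta(\hat\theta>t)=P_\theta(U(t)>0)+o(1)=\Phi(-x)+O(\varepsilon+\delta+\omega(\delta))+o(1).
$$
Let $\varepsilon$ and $\delta$ tend to zero sufficiently slowly, using a diagonal argument over rational $x$. The resulting smoothers are unimodal with probability tending to one, and have the stated limit law, for every $p\in(0,1)$. They are reliable because $\sigma_n(p)\to0$. ∎

## 7. Discussion

In the spectral peak model, the data locate the peak long before any linear smoother can display it as the only mode. The MLE needs the peak to stand out among about $1/w$ competitors, each observed over one peak width. A unimodal smoother must also indicate, from almost every frequency, on which side the peak lies. The peak must then be visible in a sum over a large part of the band, and this is why $nw^2$ replaces $nw$.

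The results concern a single linear smoothing with nonrandom weights. They do not restrict nonlinear smoothers, data-dependent bandwidths, or procedures with several stages. For example, when $nw^2\to\infty$, maximizing the raw likelihood within one peak width of the estimator in Theorem 2 returns the MLE with probability tending to one. When $\kappa$ stays away from zero, or $J(0)<I$, separating the search from the final estimation is therefore strictly better than any reliable single smoothing. This supports the two-stage form of the estimators in Ionides (2005).

Our lower bound uses the ordering of the real line, through the equivalence of $\hat\theta>t$ and $U(t)>0$. It does not cover spectra with several frequency dimensions, or peaks of unknown height and width.
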